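# Optimal Differentially Private Split Inference via Noisy Reconstruction and Taylor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

In private split inference, a user sends a privatized prompt to a server and tries to recover the output of the server's model on the clean prompt. Existing systems restore utility with a server-side correction, a user-side denoiser or a local model, but the limits of these approaches have been unknown. In this work, we characterize the trade-off among token-level privacy, communication and squared error over all interactive protocols. More specifically, consider a Gaussian polynomial model and prompts of $T$ tokens from an arbitrary distribution. We prove that any protocol in which the server sends $o(T^{r+1})$ bits per query can be replaced, at negligible cost in privacy and error, by one message that the server answers with an order-$r$ Taylor expansion. For independent tokens and wide random networks, this yields an exact formula for the limiting error under every $f$-DP requirement and uplink rate. For arbitrary fixed models with a given degree spectrum, it yields the minimax error under pure DP in closed form. The main tool is a dimension-free covering theorem for tensor powers.

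## 1. Introduction

Large language models (LLMs) usually run on a provider's server, so using one means disclosing a prompt. Homomorphic encryption prevents this at a high computational price. Perturbation under differential privacy (DP) is the lightweight alternative, and its central difficulty is to restore the utility that the noise destroys.

Split-and-Denoise (Mai et al., 2024) lets the user, who knows the noise, correct the server's answer. InferDPT (Tong et al., 2025) passes the answer through a local language model. DEL (Gu et al., 2026) sends stochastically quantized embeddings and leaves all compensation to the server. Gu et al. report that this often beats local post-processing, and that InferDPT performs about as well as its local model alone.

These findings raise a question that experiments cannot settle. Given a privacy level, a bandwidth in each direction and a size for the local model, what is the best that any protocol can do? DP alone places no limit on the user's accuracy, since a user with enough bandwidth could download the model. A lower bound must use privacy and communication together, and it must cover every denoiser and any number of rounds.

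In this work, we answer the question for squared error. Let $T$ be the prompt length, and let the degree-$k$ part of the model carry variance $w_k$. Suppose that the response has between $T^r$ and $T^{r+1}$ bits, and the local model between $T^\ell$ and $T^{\ell+1}$ bits. The optimal error is governed by

$$\mathcal E_{r,\ell}(q)=\sum_{k>\ell}w_k\,\Pr[\mathrm{Binomial}(k,1-q)>r],\tag{1}$$

where $q$ is the fraction of a token embedding's variance that the server can reconstruct. An interaction among $k$ tokens thus behaves as if each token reached the server with probability $q$. It is recovered if at most $r$ tokens are missing, or if the local model already contains it.

**Contributions.** Our results are as follows.

- We show that one query and one Taylor expansion suffice, for every prompt distribution and every $f$-DP requirement (Theorem 4.2). The constants do not depend on the vocabulary, the embedding dimension or the prompt length.
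- We determine the limiting optimal error for independent tokens and wide random networks, as a function of privacy, uplink, downlink and local model size (Theorem 4.4).
- We show that (1), with an explicit $q$, is the minimax error under pure DP over all models with a given degree spectrum on uniform tokens (Theorem 4.7).

## 2. Related Work

### 2.1. Privacy Protection for LLMs

Mai et al. (2024, Proposition 3.4) prove an error lower bound for unbiased denoisers on the server, and move the denoiser to the user to escape it. Zhang et al. (2024) bound a weighted sum of leakage and utility loss when a randomized prompt is submitted directly to the model. Neither bound covers user-side denoising, interaction or communication limits. Z. Liu et al. (2026) describe the balance of privacy, utility and efficiency in this setting as open.

### 2.2. Privacy and Communication

Three-way trade-offs have been studied for mean and frequency estimation (Chen et al., 2020), including under $f$-DP (Jin et al., 2023). Private mechanisms also admit general compression schemes (Feldman & Talwar, 2021; Y. Liu et al., 2024). In those problems the server forms the estimate, whereas here the party that holds the secret forms it.

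We use the conditional independence of inputs given a transcript, as McGregor et al. (2010) do for two-party DP. We amortize the local model over many queries, an idea familiar from lower bounds with preprocessing (Chung et al., 2020). Our constructions use the exponential mechanism (McSherry & Talwar, 2007), a clipped likelihood encoder (Cuff, 2013), and the subset mechanism (Kairouz et al., 2016; Ye & Barg, 2018).

### 2.3. Kernels and Tensors

Ghorbani et al. (2021) show that kernel methods on uniform spherical data learn one further degree with each power of the dimension. Our lower bound needs an analogue for the arbitrary posteriors that a protocol can create. Re-expanding a covariance around a fixed overlap, as in (1), is standard for spin glasses (Subag, 2018).

Our covering theorem, Lemma A.1, uses the Gaussian shift idea of Latała (2006); see also Bandeira et al. (2024) and Aden-Ali (2025). Their tensor bounds involve all partial contractions of a tensor. Lemma A.1 assumes only an operator norm bound and a Frobenius norm bound.

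## 3. Preliminaries and Problem Setup

### 3.1. $f$-Differential Privacy

Two prompts are neighbors if they differ in one token.

**Definition 3.1** ($f$-DP; Dong et al., 2022). Let $f$ be a trade-off function. A mechanism is $f$-DP if every test between its output laws on two neighbors that has type I error $\alpha$ has type II error at least $f(\alpha)$.

By convex duality, this means that the output laws $\nu,\nu'$ on neighbors satisfy, for all $\gamma\ge0$,

$$H_\gamma(\nu\|\nu'):=\int(d\nu-\gamma\,d\nu')_+\le\delta_f(\gamma):=\max_\alpha\,(1-f(\alpha)-\gamma\alpha).$$

Write $f\otimes\varepsilon$ for the tensor product of $f$ with the trade-off function of $\varepsilon$-DP. An $f$-DP mechanism followed by an adaptively chosen $\varepsilon$-DP mechanism is $(f\otimes\varepsilon)$-DP (Dong et al., 2022). Since an $\varepsilon$-DP pair has total variation distance at most $\varepsilon$, we have $\delta_{f\otimes\varepsilon}\le\delta_f+\varepsilon$.

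### 3.2. Threat Model and Problem Formulation

Let $\mathcal V$ be a finite vocabulary with unit-norm embeddings $\phi(v)\in\mathbb R^b$. The user holds a random prompt $s\in\mathcal V^T$, represented by the unit vector

$$x=T^{-1/2}(\phi(s_1),\dots,\phi(s_T)).$$

**Definition 3.2** (Gaussian model). A Gaussian model of degree $D$ is

$$F(x)=\langle\theta,\Psi(x)\rangle,\qquad \Psi(x)=\sum_{k=0}^DB_kx^{\otimes k},$$

where $\theta$ is a standard Gaussian vector independent of $s$. The linear maps $B_k$ are arbitrary, scaled so that each has operator norm at most $1$ and $\|\Psi(x)\|\le1$ for unit $x$.

The model is *isotropic* if $B_k$ is $\sqrt{w_k}$ times an isometry, the ranges are mutually orthogonal, and $\sum_kw_k\le1$. Its covariance is then $K(\langle x,x'\rangle)$, where $K(t)=\sum_kw_kt^k$. With $D=\infty$ allowed, these include the covariances of wide random fully connected networks (Daniely et al., 2016).

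One may think of $F$ as a logit. The map $\Psi$ and the law of $s$ are public, and only the server knows $\theta$. A protocol may use public and private randomness, and has three phases.

1. Before the query, the server sends a *local model* of at most $L$ bits.
2. The parties interact for any almost surely finite number of rounds. The server sends at most $C$ bits, and the user sends at most $U$ bits on average.
3. The user computes $\hat F$ by an arbitrary rule from everything it knows.

The transcript $\Pi$ consists of the public randomness and all bits sent. As usual, the transcript so far determines who speaks next and when to stop. The *error* is $\mathbb E(\hat F-F(x))^2$. The server is honest but curious and computationally unbounded, and the protocol is $f$-DP if the server's entire view is $f$-DP.

## 4. Methodology

### 4.1. Taylor Protocols

Fix an orthogonal projection $P_0$ and put $\Psi'=(I-P_0)\Psi$. For $m\in\mathbb R^{bT}$, let $Q_m$ project onto the span of the values of the order-$r$ Taylor polynomial of $\Psi'$ at $m$. Its rank is at most $(bT+1)^r$. Knowing $Q_m\theta$ is the same as knowing the order-$r$ Taylor polynomial of $\langle\theta,\Psi'\rangle$ at $m$.

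**Definition 4.1** (Taylor protocol of order $r$). The local model is a quantization of $P_0\theta$. The user sends one message, independent of $\theta$, which together with public randomness determines a point $m$. The server returns a quantization of $Q_m\theta$. The user adds the two quantized vectors to obtain $\hat\theta$ and outputs $\langle\hat\theta,\Psi(x)\rangle$.

**Theorem 4.2.** *For all $D,r$ and $\eta>0$ there is a constant $c$ with the following property. Take any embedding, prompt distribution and Gaussian model of degree $D$, and any $f$-DP protocol with budgets $(L,U,C)$, where $C\ge1$. Then there is a Taylor protocol of order $r$ whose error is at most $\eta$ larger, whose budgets are*

$$\big(cL,\ \ U+cC^{1/(r+1)},\ \ c(bT+1)^r\big),$$

*and which is $(f\otimes\varepsilon)$-DP with $\varepsilon=cC^{1/(r+1)}/T$. Its $P_0$ projects onto leading eigenvectors of $\mathbb E\,\Psi(x)\Psi(x)^\top$.*

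When $C=o(T^{r+1})$, both the extra privacy loss and the extra uplink per token vanish. The proof also shows that accuracy at the user forces approximate reconstruction at the server.

**Corollary 4.3.** *Take an isotropic model of degree $D$, any prompt distribution, and any protocol with $L=0$ and $C\ge1$, private or not. The server can compute from the transcript a list of at most $\exp(cC^{1/(r+1)})$ unit vectors $u_i$, with $c=c(D,r,\eta)$, such that*

$$\mathbb E\,\mathcal E_{r,0}\big(\max_i\langle u_i,x\rangle^2\big)\le\mathrm{error}+\eta.$$

### 4.2. The Optimal Trade-off

Let the tokens be i.i.d. with a law $\pi$ of full support and $\mathbb E_\pi\phi=0$. Fix $\mathcal V,\phi,\pi,w$ and integers $r,\ell\ge0$. Let $T\to\infty$ with

$$C/T^r\to\infty,\quad C/T^{r+1}\to0,\quad L/T^{\ell+1}\to0,\quad\text{and } L/T^\ell\to\infty\text{ if }\ell\ge1.\tag{2}$$

A *token channel* maps $v\sim\pi$ to a pair $(\Lambda,Y)$, where $\Lambda$ takes finitely many values and is independent of $v$. It is *$(f,R)$-admissible* if it is $f$-DP and $I(v;Y\mid\Lambda)\le R$ bits. Define

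$$q_\lambda=\mathbb E\big[\,\|\mathbb E[\phi(v)\mid\Lambda,Y]\|^2\ \big|\ \Lambda=\lambda\big].$$

**Theorem 4.4.** *Take an isotropic model, possibly of infinite degree, and let $R\in(0,\infty]$. Under (2), the least error of an $f$-DP protocol with $U\le RT$ converges to*

$$\mathcal E^*=\inf\ \mathbb E\,\mathcal E_{r,\ell}(q_\Lambda),$$

*where the infimum is over $(f,R)$-admissible token channels.*

**Remark 4.5.** The protocol that approaches $\mathcal E^*$ draws one public $\Lambda$, simulates the corresponding channel on every token, and expands around the posterior mean $m$. When $r=\ell=0$, the proof shows that returning $F(m)$ is enough. Thus, with sublinear responses and local models, no user-side denoiser asymptotically improves on server-side compensation. This supports the architecture of DEL in that regime, though not its particular quantizer or soft prompt. Once $C/T\to\infty$, user-side correction lowers (1) strictly, provided $0<q<1$ and some $w_k$ with $k>\ell$ is positive.

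**Remark 4.6.** The shared variable $\Lambda$ matters. Take uniform tokens $\phi=\pm1$, $r=\ell=0$, $R=\infty$ and $\mu$-Gaussian DP. By Blackwell's theorem, every admissible channel is a post-processing of the Gaussian one. Jensen's inequality then gives

$$\mathcal E^*=K(1)-\mathbb E\,K\big(\tanh^2(Z/2)\big),\qquad Z\sim\mathcal N(\mu^2/2,\mu^2),$$

which is approached by letting $\Lambda$ be a rounding of the absolute log-likelihood ratio $|Z|$. A constant $\Lambda$ gives at best $K(1)-K(\mathbb E\tanh^2(Z/2))$. This is strictly larger unless $K$ is affine, so tokens should share a random noise level.

### 4.3. Fixed Models

We now drop the Gaussian assumption. Let the tokens be independent and uniform on $V\ge2$ symbols. For $F:\mathcal V^T\to\mathbb R$, let $W_k(F)$ be the squared $L^2$ norm of the degree-$k$ part of its Efron–Stein decomposition (O'Donnell, 2014, Chapter 8).

Fix weights with $w_0=0$ and $\sum_kw_k\le1$. Let $\mathcal F(w)$ consist of all $F$ with $W_k(F)\le w_k$ for every $k$. The server's input is now any $F\in\mathcal F(w)$, and the uplink is unrestricted.

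**Theorem 4.7.** *Assume (2) and $C/\log T\to\infty$. Over protocols that are $\varepsilon$-DP for every $F$, the least worst-case error on $\mathcal F(w)$ converges to $\mathcal E_{r,\ell}(q_\varepsilon)$, where*

$$q_\varepsilon=\max_{1\le a<V}\frac{a(V-a)(e^\varepsilon-1)^2}{(V-1)(ae^\varepsilon+V-a)^2}$$

*and $a$ ranges over integers. The limit is attained by privatizing each token independently.*

For $V=2$, this gives $q_\varepsilon=\tanh^2(\varepsilon/2)$.

## 5. Numerical Illustration

Table 1 evaluates (1) for $w_1=\dots=w_4=1/4$. The entries are values of the formula, not measurements.

**Table 1.** The error $\mathcal E_{r,\ell}(q)$.

| Response order $r$ | Local degree $\ell$ | $q=0.2$ | $q=0.5$ | $q=0.8$ |
|---|---|---|---|---|
| 0 | 0 | 0.938 | 0.766 | 0.410 |
| 0 | 2 | 0.498 | 0.453 | 0.270 |
| 1 | 0 | 0.627 | 0.359 | 0.081 |
| 1 | 2 | 0.467 | 0.297 | 0.071 |
| 2 | 0 | 0.333 | 0.109 | 0.009 |

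The degree-2 local model alone has error $0.5$. Under strong privacy, a short response barely improves on it. This agrees qualitatively with the observation of Gu et al. about InferDPT. Under weaker privacy, returning a gradient is worth more than the entire local model.

## 6. Conclusion

We showed that interactive private inference reduces to private reconstruction followed by Taylor expansion, and we derived the resulting optimal error. The results concern the squared error of one output, for Gaussian models or worst-case classes. They do not determine the error for a particular trained transformer. The constants are large, the general protocols are not computationally efficient, and the critical scales $C\asymp T^r$ remain open.

## Impact Statement

These results identify when perturbation can deliver accurate inference and when other tools, such as encryption, are needed. Corollary 4.3 also cautions that a high accuracy under token-level DP can entail substantial leakage about the prompt as a whole.

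## A. Proof of Theorem 4.2

Throughout, $0<\eta<1$, and $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. We first show that any low-rank projection of $\Psi'$ is matched by a Taylor expansion at a point that is easy to guess. We then show that no protocol beats a low-rank projection. Finally, we select the point privately.

### A.1. Covering Tensor Powers

**Lemma A.1.** *For every $j\ge1$ and $\eta$ there are $a,c>0$ with the following property. Let $p\ge1$, and let $A:\mathcal H^{\otimes j}\to\mathcal H'$ be a linear map between Euclidean spaces with $\|A\|\le1$ and $\|A\|_F^2\le p^j$. Then there is a random unit vector $u\in\mathcal H$ such that*

$$\Pr[\langle u,\xi\rangle\ge a]\ge e^{-cp}\quad\text{whenever }\|\xi\|\le1\text{ and }\|A\xi^{\otimes j}\|\ge\eta.$$

*Proof.* We use induction on $j$. For $j=1$, the right singular vectors with singular value above $\eta/2$ span a space of dimension at most $4p/\eta^2$. The projection of $\xi$ onto it has norm at least $\eta/2$. Take $u$ uniform in a $1$-net of its unit sphere of size at most $3^{4p/\eta^2}$. Some net point has inner product at least $\eta/4$ with $\xi$.

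Let $j\ge2$. Write $A_y=A(\,\cdot\otimes y)$, and let $g$ be standard Gaussian in $\mathcal H$. Define $\Gamma_1=\mathbb EA_g^\top A_g$, and define the symmetric operator $\Gamma_2$ by $y^\top\Gamma_2y=\|A_y\|_F^2$. Both have trace at most $p^j$.

Let $E_1$ project onto the eigenvalues of $\Gamma_1$ above $p$, and $E_2$ onto those of $\Gamma_2$ above $p^{j-1}$. Their ranks are at most $p^{j-1}$ and $p$. Put $z=\xi^{\otimes(j-1)}$. The induction hypothesis for $E_1$ gives a random vector that handles every $\xi$ with $\|E_1z\|\ge\eta/4$. The case $j=1$ for $E_2$ handles every $\xi$ with $\|E_2\xi\|\ge\eta/4$.

For the remaining $\xi$, put $Y_y=A_{(I-E_2)y}(I-E_1)$. Then

$$\|Y_\xi z\|\ge\eta/2,\qquad\|Y_\xi\|\le1,\qquad\|Y_\xi\|_F^2\le p^{j-1}.$$

Write $X=Y_g/\sqrt p=\sum_ig_iX_i$. The choice of $E_1$ and the identity $\mathbb EA_gA_g^\top=AA^\top$ give

$$\sum_iX_i^\top X_i\preceq I,\qquad\sum_iX_iX_i^\top\preceq I,\qquad\mathbb E\|X\|_F^2\le p^{j-1}.$$

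By the Gaussian fourth-moment formula and Cauchy–Schwarz,

$$\mathbb E\|X^\top Xz\|^2\le\Big\|\sum_iX_i^\top X_iz\Big\|^2+2\sum_{i,k}\|X_i^\top X_kz\|^2\le3.$$

Let $Y=Y_\xi+X$, which is $Y_y$ for $y\sim\mathcal N(\xi,I/p)$. Expanding $Y^\top Y$ into four terms gives $(\mathbb E\|Y^\top Yz\|^2)^{1/2}\le3+\sqrt3<5$. Also $\mathbb E\|Y\|_F^2\le2p^{j-1}$. Therefore, with probability at least $1/4$,

$$\|Yz\|\ge\eta/2,\qquad\|Y^\top Yz\|\le15,\qquad\|Y\|_F^2\le16p^{j-1}.\tag{3}$$

Indeed, the first event has probability at least $1/2$ by the symmetry of $X$. Each of the others fails with probability at most $1/8$ by Markov's inequality.

The density of $\mathcal N(\xi,I/p)$ relative to $\mathcal N(0,I/p)$ has second moment $e^{p\|\xi\|^2}\le e^p$. By Cauchy–Schwarz, (3) holds for $Y=Y_y$ with probability at least $e^{-p}/16$ when $y\sim\mathcal N(0,I/p)$. This law does not depend on $\xi$.

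Draw such a $y$. Delete the singular values of $Y_y$ above $\beta=60/\eta$, divide by $\beta$, and call the result $\tilde Y$. Under (3), the deleted part maps $z$ to a vector of norm at most $\|Y^\top Yz\|/\beta\le\eta/4$. Hence

$$\|\tilde Y\|\le1,\qquad\|\tilde Y\|_F^2\le p^{j-1},\qquad\|\tilde Y\xi^{\otimes(j-1)}\|\ge\eta^2/240.$$

Apply the induction hypothesis to $\tilde Y$ whenever the Frobenius bound holds, and output any unit vector otherwise. The uniform mixture of the three random vectors proves the lemma. ∎

**Lemma A.2.** *Let $P$ be an orthogonal projection of rank at most $n$, where $n\ge1$. There is a random point $m$ such that, for every unit $x$,*

$$\Pr\big[\|Q_m\Psi'(x)\|\ge\|P\Psi'(x)\|-\eta\big]\ge\exp(-c\,n^{1/(r+1)}),\qquad c=c(D,r,\eta).$$

*Proof.* If $r\ge D$, take $m=0$. Otherwise put $p=n^{1/(r+1)}$, and call $m$ *good* for $x$ if the event above holds.

Expand $\Psi'(m+\xi)=\sum_jC_j(m)\xi^{\otimes j}$. For $\|m\|\le2$, we have $\|C_j(m)\|\le\sum_k\binom kj2^{k-j}\le3^{D+1}$. For $j>r$, the map

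$$A_j(m)=3^{-D-1}P(I-Q_m)C_j(m)$$

therefore has norm at most $1$ and squared Frobenius norm at most $n\le p^j$.

Suppose that $m$ is not good, and let $\xi=x-m$. Then $\|P(I-Q_m)\Psi'(x)\|>\eta$. Since $I-Q_m$ annihilates the Taylor polynomial, some $j>r$ satisfies $\|A_j(m)\xi^{\otimes j}\|\ge\eta/(D3^{D+1})$. Let $a,c_0$ be constants that work in Lemma A.1 at this threshold for all $j\le D$.

Define a random walk from $m_0=0$ that does not depend on $x$. If $\|m_t\|\le2$, choose $j\in\{r+1,\dots,D\}$ uniformly, draw $u$ from Lemma A.1 for $A_j(m_t)$, and set $m_{t+1}=m_t+au$. Otherwise stay at $m_t$.

If $m_t$ is not good and $\|x-m_t\|\le1$, the step lowers $\|x-m_t\|^2$ by at least $a^2$ with conditional probability at least $e^{-c_0p}/D$. Starting from $1$, this cannot happen $t_0=\lfloor a^{-2}\rfloor+1$ times in a row. So one of $m_0,\dots,m_{t_0-1}$ is good with probability at least $(e^{-c_0p}/D)^{t_0}$. Output one of these points uniformly at random. ∎

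### A.2. Removing Interaction

Put $\kappa=\mathbb E\langle\Psi'(x),\Psi'(x')\rangle^2$ for two independent prompts. Let $P_\Pi$ project onto the top $n$ eigenvectors of $\mathbb E[\Psi'(x)\Psi'(x)^\top\mid\Pi]$. On transcripts that cannot occur under the prompt law, set $P_\Pi=0$.

**Lemma A.3.** *Every protocol with $C\ge1$ satisfies*

$$\mathrm{error}\ge\mathbb E\big[\|\Psi'(x)\|^2-\|P_\Pi\Psi'(x)\|^2\big]-\sqrt{6C/n}-3\sqrt{L\kappa}.$$

*Proof.* Let $M=\max(1,\lceil L/C\rceil)$. Use one draw of $\theta$, the server's coins and the public randomness, and hence one local model. Run the online phase separately with $M$ users who have independent prompts and coins. Each run has the original law. Let $\mathcal T=(\Pi_1,\dots,\Pi_M,P_0\theta)$.

Given the public randomness, specifying the transcripts imposes one condition on the server's data and one on each user's data. The condition on user $i$ involves only $\Pi_i$. So, given $\mathcal T$, the vector $\theta$ and the users' data are mutually independent, and prompt $i$ has its posterior law given $\Pi_i$. Write $\Sigma_i$ for the conditional second moment of $\Psi'(x_i)$.

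Given the public randomness and the users' data, at most $L+MC$ bits determine the transcripts. The vector $\theta'=(I-P_0)\theta$ is independent of these data and of $P_0\theta$. Hence $I(\theta';\mathcal T)\le L+MC$ bits.

On the range of $I-P_0$, let $\Gamma=\operatorname{Cov}(\theta'\mid\mathcal T)$ and $\Delta=(I-\Gamma)_+$. A law with covariance eigenvalues $\gamma_i$ has relative entropy from the standard Gaussian at least

$$\tfrac12\sum_i(\gamma_i-1-\ln\gamma_i)\ge\tfrac14\sum_i(1-\gamma_i)_+^2$$

nats, because Gaussians maximize entropy at given covariance. Thus $\mathbb E\|\Delta\|_F^2\le3(L+MC)$.

Put $S_i=\Sigma_i(I-P_{\Pi_i})$. By conditional independence, user $i$ has error at least

$$\mathbb E\operatorname{Tr}(\Gamma\Sigma_i)\ge\mathbb E\operatorname{Tr}(\Gamma S_i)\ge\mathbb E\operatorname{Tr}S_i-\mathbb E\operatorname{Tr}(\Delta S_i).$$

Here $\mathbb E\operatorname{Tr}S_i$ is the main term of the lemma. Since $\operatorname{Tr}\Sigma_i\le1$, we have $\|S_i\|_F^2\le1/n$. For $i\ne j$, we have $\mathbb E\operatorname{Tr}(S_iS_j)\le\mathbb E\operatorname{Tr}(\Sigma_i\Sigma_j)=\kappa$. Averaging over $i$ and applying Cauchy–Schwarz bounds the subtracted term by

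$$\Big[3(L+MC)\Big(\frac1{nM}+\kappa\mathbf 1_{M\ge2}\Big)\Big]^{1/2}.$$

Finally, $L+MC\le2MC$ always, and $L+MC\le3L$ if $M\ge2$. ∎

### A.3. Selecting the Point Privately

**Lemma A.4.** *Fix any $P_0$ and any $f$-DP protocol with $C\ge1$. There is a one-message query, independent of $\theta$, with the privacy and uplink stated in Theorem 4.2, whose point $m$ satisfies*

$$\mathbb E\big[\|\Psi'(x)\|^2-\|Q_m\Psi'(x)\|^2\big]\le\mathrm{error}+3\sqrt{L\kappa}+6\eta.\tag{4}$$

*Proof.* The user runs the given protocol against a simulated server whose model and coins are fresh public randomness. It sends its own bits of that conversation. This is $f$-DP, costs at most $U$ bits on average, and gives both parties a transcript $\Pi$ that has the original joint law with $s$.

Let $n=\lceil6C/\eta^2\rceil$. Using public randomness, draw $N=\lceil\eta^{-1}\exp(cn^{1/(r+1)})\rceil$ independent points $m_i$ from Lemma A.2 for $P_\Pi$. Put $h_i(s)=\|Q_{m_i}\Psi'(x)\|^2$. The list contains a good point except with probability at most $\eta$, so

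$$\mathbb E\max_ih_i(s)\ge\mathbb E\|P_\Pi\Psi'(x)\|^2-3\eta.\tag{5}$$

The map $\Psi'$ is $D^2$-Lipschitz on the unit ball. Prompts at Hamming distance $d$ have embeddings within $2\sqrt{d/T}$. Therefore

$$|h_i(s)-h_i(s')|\le4D^2\sqrt{d/T}\le\eta+\zeta d/T,\qquad\zeta=4D^4/\eta.$$

Define $\tilde h_i(s)=\min_{s'}\{h_i(s')+\zeta\,d(s,s')/T\}$. It lies in $[h_i(s)-\eta,h_i(s)]$ and changes by at most $\zeta/T$ between neighbors.

The user appends an index $i$ drawn with probability proportional to $\exp(\eta^{-1}\tilde h_i(s)\ln N)$, and $m=m_i$. This exponential mechanism is $\varepsilon$-DP with $\varepsilon=2\zeta\ln N/(\eta T)$. Its expected score is at least $\max_i\tilde h_i(s)-\eta$, since the entropy of the index is at most $\ln N$. Now $\ln N=O(C^{1/(r+1)})$, which gives the privacy and uplink bounds. Combining (5) with Lemma A.3 gives (4). ∎

*Proof of Theorem 4.2.* Let $P_0$ project onto the top $n_0=\lceil9L/\eta^2\rceil$ eigenvectors of $\mathbb E\Psi\Psi^\top$, or onto the whole space if its dimension is smaller. If $L>0$, then $\kappa=\|\mathbb E\Psi'\Psi'^\top\|_F^2\le1/n_0$. Thus $3\sqrt{L\kappa}\le\eta$ in all cases. Use the query of Lemma A.4. Without quantization, the error of the Taylor protocol is the left side of (4).

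Given $(s,m)$, the coordinates of $P_0\theta$ and $Q_m\theta$ in orthonormal bases are independent standard Gaussians. Apply to each an odd scalar quantizer with $O_\eta(1)$ bits and mean squared error at most $\eta$. The quantization errors are independent and centered, so they add at most $\eta$ to the error. The budgets are as stated, and replacing $\eta$ by $\eta/8$ completes the proof. ∎

## B. Proofs of Corollary 4.3 and Theorem 4.4

Write $\mathcal E=\mathcal E_{r,\ell}$. It suffices to treat finite $D$. Indeed, the server can discard or independently generate the part of degree above $D$. This changes the root mean squared error by at most $(\sum_{k>D}w_k)^{1/2}$, and it changes $\mathcal E$ by at most $\sum_{k>D}w_k$. For finite $D$, the function $\mathcal E$ is nonincreasing and $D$-Lipschitz.

Let $P_0$ project onto degrees at most $\ell$, and let $u$ be a unit vector with $m\in\mathbb Ru$. Split each tensor factor as $\mathbb Ru\oplus u^\perp$. The Taylor polynomial at $m$ involves only tensors with at most $r$ factors in $u^\perp$. The part of $x^{\otimes k}$ with more than $r$ such factors has squared norm $\Pr[\mathrm{Binomial}(k,1-\langle u,x\rangle^2)>r]$. Hence

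$$\|\Psi'(x)\|^2-\|Q_m\Psi'(x)\|^2\ge\mathcal E(\langle u,x\rangle^2).\tag{6}$$

For $\ell=0$, this also holds with $P_0=0$. Corollary 4.3 follows from that case of (6), Lemma A.3 and (5), applied to the real transcript.

### B.1. Lower Bound

Take protocols with errors $e_T$, and pass to a subsequence along which $e_T$ tends to its lower limit. For independent prompts, $\langle x,x'\rangle$ is an average of $T$ independent, bounded, centered variables. Therefore

$$\kappa\le\mathbb E\langle x,x'\rangle^{2\ell+2}=O(T^{-\ell-1}),$$

and $L\kappa\to0$. Let $\Xi$ be the query of Lemma A.4 together with its public randomness. It is $(f\otimes o(1))$-DP, and $I(s;\Xi)\le RT+o(T)$. By (4) and (6), it determines a unit vector $u$ with

$$\mathbb E\,\mathcal E(\langle u,x\rangle^2)\le e_T+6\eta+o(1).\tag{7}$$

Partition $[-1,1]$ into finitely many intervals of length at most $\eta$, and let $\Lambda$ be the interval that contains $\langle u,x\rangle$. Let $\tau$ be an independent uniform position, and put $v=s_\tau$ and $Z=(\tau,\Xi,s_{<\tau})$. Independence of the tokens and the chain rule give

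$$I(v;Z)=\frac{I(s;\Xi)}T\le R+o(1),\qquad I(v;\Lambda\mid Z)\le\frac{H(\Lambda)}T,\qquad I(v;\Lambda)\le\frac{H(\Lambda)}T.\tag{8}$$

By joint convexity of $H_\gamma$, the channel $v\mapsto Z$ satisfies $H_\gamma\le\delta_f(\gamma)+o(1)$.

Let $\rho_T$ be the posterior of $v$ given $(\Lambda,Z)$, and define $q_{\lambda,T}$ from this posterior as in Section 4.2. Jensen's inequality gives

$$q_{\lambda,T}\ge\mathbb E\big[\|\mathbb E[x\mid\Xi,\Lambda]\|^2\mid\Lambda=\lambda\big]\ge\big(\mathbb E[\langle u,x\rangle\mid\Lambda=\lambda]\big)^2.$$

Thus $q_{\Lambda,T}\ge\langle u,x\rangle^2-2\eta$. By (7),

$$\mathbb E\,\mathcal E(q_{\Lambda,T})\le e_T+(6+2D)\eta+o(1).\tag{9}$$

By compactness, $(\Lambda,\rho_T)$ converges in law to some $(\Lambda,\rho)$ along a further subsequence. By the second bound in (8) and Pinsker's inequality, the posterior given $Z$ alone has the same limit $\rho$. The third bound gives $\mathbb E[\rho\mid\Lambda]=\pi$.

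Draw $v$ from $\rho$ and set $Y=\rho$. This defines a token channel. Its mutual information, and its divergence $H_\gamma$ between inputs $v',v''$, are

$$\mathbb E\,\mathrm{KL}(\rho\|\pi)\quad\text{and}\quad\mathbb E\Big(\frac{\rho(v')}{\pi(v')}-\gamma\frac{\rho(v'')}{\pi(v'')}\Big)_+.$$

Both are expectations of bounded continuous functions of $\rho$, so they are the limits of the same quantities for $v\mapsto Z$. The channel is therefore admissible. Likewise, $q_{\lambda,T}\to q_\lambda$ whenever $\lambda$ has positive limiting probability. Now (9) yields $\mathcal E^*\le\liminf e_T+(6+2D)\eta$, and $\eta$ is arbitrary.

### B.2. Upper Bound

Take an admissible channel. Replace $Y$ by a fine rounding of the posterior, and erase it with small probability. These post-processings change each $q_\lambda$ arbitrarily little. We may therefore assume that $Y$ is finite and that $I(v;Y\mid\Lambda)+3\delta<R$ for all sufficiently small $\delta>0$.

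**Query.** Draw $\Lambda=\lambda$ publicly. Let $\mathsf p(y\mid v)$, $\mathsf p(y)$ and $I_\lambda$ be the channel, its output law and its mutual information given $\lambda$. For a string $y$ of $T$ outputs, define

$$z_s(y)=\prod_t\frac{\mathsf p(y_t\mid s_t)}{\mathsf p(y_t)},\qquad g(z)=\mathbb E_a\min(z,2^{Ta}),\qquad\sigma_s=\mathbb E_{y\sim\mathsf p^{\otimes T}}\,g(z_s(y))\le1,$$

where $a$ is uniform on $[I_\lambda+\delta,I_\lambda+2\delta]$.

Publicly draw $N=\lceil2^{T(I_\lambda+3\delta)}\rceil$ independent strings $y^i\sim\mathsf p^{\otimes T}$. Call this codebook *regular* if $N^{-1}\sum_ig(z_s(y^i))$ is within $1/T$ of $\sigma_s$ for every $s$. By Bernstein's inequality, a given $s$ fails with probability at most $2\exp(-\Omega(2^{\delta T}/T^2))$. A union bound over prompts shows that the codebook is regular with probability $1-o(1)$.

On a regular codebook, the user sends $i$ with probability $(1-\delta)g(z_s(y^i))/N$, and $\bot$ otherwise. On any other codebook it sends $\bot$. The average length is at most $RT$ for large $T$.

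**Privacy.** Fix neighbors $s,s'$. Let $h(\gamma)$ be the divergence $H_\gamma$ of the token channel, including $\Lambda$, between their differing tokens. If $h(1)=0$, the two query laws coincide. Assume $h(1)>0$.

For $\gamma\ge1$, we have $(g(z)-\gamma g(z'))_+\le(z-\gamma z')_+$. This holds for each fixed cap $2^{Ta}$, and then for the average by convexity. Averaged over the public randomness, the indices therefore contribute at most $(1-\delta)h(\gamma)$ to $H_\gamma$.

Next, $g(z)/z$ is $1/(\delta T)$-Lipschitz in $\log_2z$, because it averages a monotone $[0,1]$-valued function over a window of length $\delta T$. Moreover, $\sigma_s$ is the mean of $g(z_s)/z_s$ under $\prod_t\mathsf p(\cdot\mid s_t)$. Coupling the outputs at the unchanged positions gives $|\sigma_s-\sigma_{s'}|=O(1/T)$.

So the two probabilities of $\bot$ differ by $O(1/T)$, and both are at least $\delta/2$. Their contribution is at most $(O(1/T)-(\gamma-1)\delta/2)_+$. This vanishes unless $\gamma=1+O(1/T)$. Since $h(\gamma)\ge h(1)-(\gamma-1)$, it is at most $\delta h(\gamma)$ for large $T$.

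Hence $H_\gamma\le h(\gamma)$ for all $\gamma\ge1$ and all ordered neighbors. The identity $H_\gamma(\nu\|\nu')=1-\gamma+\gamma H_{1/\gamma}(\nu'\|\nu)$ extends this to $\gamma<1$. The query is $f$-DP.

**Error.** The law of large numbers gives $\mathbb E\sigma_s\to1$, so an index is sent with probability $1-\delta-o(1)$. Since $g(z)\le z$, the joint sub-probability law of $(s,y^i)$ on this event is dominated by that of $T$ independent uses of the channel. The server takes

$$m=T^{-1/2}\big(\mathbb E[\phi(v)\mid\Lambda=\lambda,Y=y^i_t]\big)_{t\le T},$$

or $m=0$ on $\bot$. Put $\xi=x-m$. Under independent uses of the channel, $\|m\|^2\to q_\lambda$, $\langle m,\xi\rangle\to0$ and $\|\xi\|^2\to1-q_\lambda$ in probability.

The Taylor remainder of $x^{\otimes k}$ consists of the terms of $(m+\xi)^{\otimes k}$ with more than $r$ factors $\xi$. These terms are asymptotically orthogonal. The squared norm of the remainder of $\Psi'$ therefore tends to $\mathcal E(q_\lambda)$.

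Use the Taylor protocol with $P_0$ as above, or with $P_0=0$ if $\ell=0$. Given $(s,m)$, its unquantized error is at most this squared remainder, and also at most $1$. Quantization as in Appendix A adds at most $\eta$, using $O_\eta(T^r)$ response bits and, if $\ell\ge1$, $O_\eta(T^\ell)$ local bits. These fit the budgets by (2). The error is at most $\mathbb E\,\mathcal E(q_\Lambda)+\delta+\eta+o(1)$, and letting $\delta,\eta\to0$ completes the proof. ∎

## C. Proof of Theorem 4.7

**Lower bound.** Embed the vocabulary as a regular simplex in $\mathbb R^{V-1}$. A posterior $\rho$ then satisfies

$$\Big\|\sum_v\rho(v)\phi(v)\Big\|^2=\frac{V\|\rho\|^2-1}{V-1}.\tag{10}$$

Under $\varepsilon$-DP, $\rho$ is proportional to a point of $[1,e^\varepsilon]^V$. It is thus a convex combination of normalized vertices of this cube. The function (10) is convex, and at a vertex with $a$ entries equal to $e^\varepsilon$ it equals the expression that defines $q_\varepsilon$. Hence $q_\lambda\le q_\varepsilon$ for every admissible channel. Theorem 4.4 with $R=\infty$ gives the lower bound $\mathcal E_{r,\ell}(q_\varepsilon)$ for isotropic models.

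To transfer it to $\mathcal F(w)$, take the isotropic model $F$ with weights $w_1,\dots,w_D$. Delete the monomials that repeat a position, and call the result $\tilde F$. Then $\mathbb E(F-\tilde F)^2=O(1/T)$.

The coordinates of $\sqrt{V-1}\,\phi$ form an orthonormal basis of the centered functions of one token. Their products over $k$ distinct positions form an orthonormal basis in degree $k$. In this basis, $\tilde F$ has a growing number of i.i.d. Gaussian coefficients, whose total variance tends to $w_k$. So $W_k(\tilde F)\to w_k$ in $L^2$ for $1\le k\le D$, and $(1-\delta)\tilde F\in\mathcal F(w)$ with probability tending to $1$.

Given a protocol for $\mathcal F(w)$, let the server run it on $(1-\delta)\tilde F$ when this lies in the class, and on $0$ otherwise. This is an $\varepsilon$-DP protocol for $F$ with the same budgets. Its root mean squared error exceeds the worst-case value on $\mathcal F(w)$ by at most $\delta+o(1)$. Letting $\delta\to0$ and $D\to\infty$ proves the lower bound.

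**Upper bound.** Let $a$ attain $q=q_\varepsilon$. For each token $v$, the user independently sends an $a$-element set $Y\subset\mathcal V$ with probability proportional to $e^{\varepsilon\mathbf 1\{v\in Y\}}$. This is $\varepsilon$-DP, and the posterior of $s$ given all the sets $y$ is a product measure.

The local model stores the part of $F$ of degree at most $\ell$. Let $G$ be the rest. The server returns the projection of $G$ onto functions of degree at most $r$ in $L^2$ of the posterior. The user evaluates both functions at $s$ and adds the values.

Consider the operator that passes a token through the channel and resamples it from the posterior. It commutes with permutations of $\mathcal V$, and by (10) its trace is $V\,\mathbb E\|\rho\|^2=1+(V-1)q$. It therefore multiplies centered functions by $q$.

Form $s'$ by independently keeping each token of $s$ with probability $z$ and otherwise resampling it from its posterior. Write $W_j^y$ for the Efron–Stein weights under the posterior. Computing $\mathbb EG(s)G(s')$ with and without conditioning on $y$ gives

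$$\sum_jz^j\,\mathbb E_yW_j^y(G)=\sum_{k>\ell}W_k(F)\,\big(q+(1-q)z\big)^k.$$

Comparing coefficients, the error before quantization is exactly

$$\sum_{j>r}\mathbb E_yW_j^y(G)=\sum_{k>\ell}W_k(F)\Pr[\mathrm{Binomial}(k,1-q)>r]\le\mathcal E_{r,\ell}(q).$$

It remains to count bits. The local part is zero if $\ell=0$. Otherwise it lies in a unit ball of dimension $O(T^\ell)$, so an $\eta$-net describes it with $O_\eta(T^\ell)$ bits.

The response has dimension $O(T^r)$. Its posterior norm $n_y$ satisfies $n_y\le\max|G|\le V^{T/2}$ and $\mathbb En_y^2\le1$. The server sends $i=\lceil\log_2\max(1,n_y)\rceil$ and the nearest point of an $\eta2^i$-net of the ball of radius $2^i$. This takes $O(\log T)+O_\eta(T^r)$ bits.

The two roundings add $O(\eta)$ to the root mean squared error and fit the budgets for large $T$. Letting $\eta\to0$ completes the proof. ∎
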